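\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fJ}{\mathfrak{J}}

\title{Sharp Switch Point Counts for Invertibility in
Bracket-Generating Boundary-Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hager (arXiv:2307.09722) extended the Switch Point Algorithm to
boundary-value problems under the hypothesis that a submatrix of a
fundamental matrix is invertible. We ask whether this hypothesis can be
secured by moving only the switch points, and whether it is necessary.
The dynamics in $\R^n$ and the cost are assumed to be $C^\infty$, and a
Lie bracket rank condition is assumed at the switch points. With at least
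$n+1$ switch points, the submatrix is invertible at every solution for
almost every choice of the switch points. With at least $n+3$, it is
invertible at a given solution if and only if that solution continues to
a $C^\infty$ function of the switch points. With at least $n+3$, the
Hamiltonian jump formula also holds without any invertibility hypothesis
whenever the objective is $C^\infty$ along a continuous branch of
solutions. Neither count can be lowered when each endpoint carries at
least one boundary condition. Both counts come from a sharp bound on the
dimension of the set of abnormal solutions.
\end{abstract}

\begin{keywords}
Switch Point Algorithm, Boundary-value Problems, Abnormal Trajectories,
Lie Brackets, Transversality
\end{keywords}

\begin{AMS}
49K40, 49M37, 34B15, 93B27
\end{AMS}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AH} solves a
bang-bang or singular control problem by optimizing over the times at
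which the control changes its form. Hager \cite{Hager} extended it to
problems
\begin{equation}\label{SP}
\begin{array}{ll}
\displaystyle\min_s\ C(x(T))\quad\mbox{subject to}
&\dot x(t)=F_i(x(t),t),\quad t\in(s_i,s_{i+1}),\quad 0\le i\le m,\\[.05in]
&x_I(0)=b_I,\quad x_E(T)=b_E.
\end{array}
\end{equation}
Here $x(t)\in\R^n$, the $m$ switch points satisfy
$0=s_0<s_1<\dots<s_m<s_{m+1}=T$, and the index sets
$I,E\subset\{1,\dots,n\}$ satisfy $|I|+|E|=n$. We write $J$ for the
complement of $I$ and $k=|E|=|J|$. We take $0<k<n$, since otherwise all
the conditions are imposed at one endpoint. The cost $C$ is smooth,
meaning $C^\infty$, and the $F_i$ are smooth on an open set
$\Omega\subset\R^{n+1}$.

Let $\Phi$ be the fundamental matrix of the linearized dynamics along a
solution, with $\Phi(0)$ the identity. If the submatrix $\Phi_{EJ}(T)$ is
invertible, then by \cite[Thm.~5.1]{Hager} the objective value $c(s)$
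satisfies
\begin{equation}\label{jump}
\frac{\partial c}{\partial s_i}(s)
=p(s_i)\,[F_{i-1}(x(s_i),s_i)-F_i(x(s_i),s_i)],
\end{equation}
where the continuous row vector $p$ solves
\begin{equation}\label{costate}
\dot p=-p\,\nabla_xF_i(x,t)\ \mbox{ on }(s_i,s_{i+1}),\qquad
p_J(0)=0,\qquad p_{E^c}(T)=\nabla_{E^c}C(x(T)).
\end{equation}
That theorem also assumes an invertibility condition for (\ref{costate}),
but the two conditions are equivalent. Indeed $p(0)=p(T)\Phi(T)$, so the
solutions of the homogeneous version of (\ref{costate}) correspond to the
left null vectors of $\Phi_{EJ}(T)$. We call a solution of the
boundary-value problem {\it nondegenerate} if $\Phi_{EJ}(T)$ is
invertible.

The algorithm changes neither the dynamics nor the boundary values. This
raises two questions. Is it enough to move the switch points in order to
make the solutions nondegenerate? Can a degenerate solution depend
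smoothly on the switch points?

Some hypothesis is needed, since a switch between identical dynamics has
no effect. Let $X_i=(F_i,1)$, a vector field on $\Omega$. Along a given
trajectory, the switch point $s_i$ is {\it generating} if $X_{i-1}$,
$X_i$, and their iterated Lie brackets span $\R^{n+1}$ at $(x(s_i),s_i)$.
For an affine system with one control, this holds whenever the control
jumps at $s_i$ and the strong accessibility rank condition holds at
$x(s_i)$. We prove the following statements.
\begin{itemize}
\item[(A)] For almost every $s$, each solution with at least $n+1$
generating switch points is nondegenerate (Theorem~\ref{generic}).
\item[(B)] For every $s$, a solution with at least $n+3$ generating
switch points is nondegenerate if and only if it continues to a smooth
function of the switch points (Theorem~\ref{necessity}).
\item[(C)] Suppose that a solution with at least $n+3$ generating switch
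points continues to a continuous function of the switch points, and that
the resulting objective $c$ is smooth. Then (\ref{costate}) has a
solution for which (\ref{jump}) holds, whether or not $\Phi_{EJ}(T)$ is
invertible (Theorem~\ref{formula}).
\end{itemize}
For every $0<k<n$, statement (A) fails with $n$ in place of $n+1$, while
(B) and (C) fail with $n+2$ in place of $n+3$. The counterexample
alternates between two analytic vector fields that satisfy the bracket
condition everywhere (Theorem~\ref{sharp}). Notice that the counts do not
depend on the length of the brackets that are needed. For analytic
dynamics, a generating switch point may be replaced by a block of
consecutive switch points, which covers problems with several controls.

Generic nondegeneracy is usually obtained from a family of perturbations
rich enough to make the boundary residual a submersion. One may vary
$b_E$ and apply Sard's theorem, vary the data in a function space as in
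Saut and Temam \cite{ST}, or translate by a transitive group as in
Kleiman \cite{Kleiman}. Switch points need not form such a family,
however many there are, because of abnormal trajectories. Sontag
\cite{Sontag} and Coron \cite{Coron} showed that, under accessibility
hypotheses, generic smooth controls have no abnormal trajectories; see
\cite{SW} for discrete time, and \cite{CJT} for generic vector fields.
These results do not count the switch points needed in (\ref{SP}).
Additional switch points are used to gain robustness in \cite{Olivier}.

The closest precursor of our counting argument is the proof of
accessibility by Krener \cite{Krener} (see also \cite{SJ}), in which each
new arc raises the dimension of a manifold of reachable states. We use
this idea from both ends of the time interval, inside an arbitrary family
of abnormal solutions. There is also an analogy with Glazer and Hendel
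\cite[Thm.~B]{GH}, who found the exact number of strongly dominant
morphisms into an algebraic group whose product must have reduced, or
normal, fibers. Each of their factors has dense image, whereas a switch
point supplies only one parameter.

Section~\ref{cover} collects the algebraic tools and a covering result.
Section~\ref{sens} contains the counting argument, which is applied in
Section~\ref{abn} to bound the dimension of the abnormal set. Statement
(A) is proved in Section~\ref{ae}, and (B) and (C) in Section~\ref{nec}.
Section~\ref{example} gives the counterexample, and Section~\ref{alg}
discusses the bracket condition and continuation methods.

{\bf Notation and Terminology.}
For $w=(\theta,s)\in\R^k\times\R^m$, let $x(t;w)$ solve the differential
equation in (\ref{SP}) with $x_I(0)=b_I$ and $x_J(0)=\theta$. On the open
set of $w$ for which the switch points are ordered and this trajectory
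exists on $[0,T]$, define
\[
G(w)=x_E(T;w)-b_E .
\]
This map is smooth, being a composition of flows, and
$\nabla_\theta G=\Phi_{EJ}(T)$. A {\it solution} is a zero of $G$. It is
{\it abnormal} if the full $k\times(k+m)$ Jacobian $\nabla G$ has rank
less than $k$.

A {\it block} is a set $\{i,\dots,j\}\subset\{1,\dots,m\}$ of consecutive
indices. It is {\it generating} at $w$ if $X_{i-1},\dots,X_j$ and their
iterated brackets span $\R^{n+1}$ at $(x(s_i;w),s_i)$. {\it Blocks with
more than one index are admitted only when all the $F_i$ are real
analytic.} We let $q(w)$ be the largest number of pairwise disjoint
generating blocks. Thus $q(w)$ is at least the number of generating
switch points.

Gradients are row vectors, a single index set attached to a matrix
selects rows, and a null set is a set of Lebesgue measure zero.

\section{A Covering Result}\label{cover}
The zero set of a smooth map can be any closed set, so we measure
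dimension through Taylor series. Fix $w^*\in\R^K$, and let $\A$ be the
ring of real formal power series centered at $w^*$. For a smooth map $f$,
we write $(f)$ for the ideal generated by the Taylor series of its
components. The dimension of a ring is its Krull dimension. We use the
following facts from \cite[\S\S13--14, 17, 19, 23]{Matsumura}.
\begin{itemize}
\item[(F1)] For a prime $\fp\subset\A$, the localization $\A_\fp$ is a
regular local ring of dimension ${\rm ht}\,\fp=K-\dim\A/\fp$.
\item[(F2)] A prime that is minimal over an ideal with $j$ generators has
height at most $j$. If a proper ideal of $\A$ has $j$ generators and
height $j$, then the quotient is Cohen--Macaulay of dimension $K-j$.
\item[(F3)] In a regular local ring with maximal ideal $\fm$, the
quotient by elements of $\fm$ that are independent in $\fm/\fm^2$ is
regular.
\item[(F4)] A Cohen--Macaulay local ring whose localizations at all
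primes of height at most one are regular is an integrally closed domain
(Serre's criterion).
\end{itemize}
The next proposition converts a bound on Krull dimension into a statement
about zeros. It combines standard arguments, and we include a proof for
completeness.

\begin{proposition}\label{covering}
Let $f$ be a smooth map near $w^*$ with $f(w^*)=0$, and let
$d=\dim\A/(f)$. Then the zeros of $f$ in some neighborhood of $w^*$ are
covered by countably many smooth submanifolds of dimension at most $d$.
\end{proposition}
\begin{proof}
Choose a system of parameters of $\A/(f)$, and represent it, by Borel's
lemma, by smooth functions $g=(g_1,\dots,g_d)$ vanishing at $w^*$. Then
$(f,g)$ has finite codimension $\mu$ as a real subspace of $\A$.

For a zero $w$ of $f$, let $\fa_w=(f,g-g(w))$ in the power series ring
$\A_w$ centered at $w$, and let $\fm_w$ be the maximal ideal. The image
of $\fa_w$ in $\A_w/\fm_w^{\mu+1}$ is the range of a matrix that depends
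continuously on $w$. Hence $\fa_w+\fm_w^{\mu+1}$ has codimension at most
$\mu$ for all zeros $w$ in a neighborhood $U$ of $w^*$. Two consecutive
members of the chain $\fa_w+\fm_w^j$, $0\le j\le\mu+1$, must then agree.
By Nakayama's lemma, $\fa_w$ contains a power of $\fm_w$.

Let $W\subset U$ be a submanifold, and suppose that $f|_W$ vanishes to
infinite order at $w\in W$. Restrict Taylor series to $W$. The $d$
components of $g-g(w)$ then generate an ideal containing a power of the
maximal ideal, in a power series ring with $\dim W$ variables. By (F2),
$\dim W\le d$.

Consequently, if $\dim W>d$, then at each zero of $f$ in $W$ some
component $f_j|_W$ vanishes to finite order. That zero lies on one of the
hypersurfaces
\[
\{\partial^\alpha f_j=0,\ \nabla\partial^\alpha f_j\ne0\}\subset W,
\]
where derivatives are taken in the charts of a countable atlas of $W$.
There are countably many of these. Start with $W=U$, and repeat on each
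hypersurface until the dimension is at most $d$.
\end{proof}

\section{Sensitivity with Respect to the Switch Points}\label{sens}
Put $y_i(w)=x(s_i;w)$ and $\eta_i=(y_i,s_i)$. Let $d\theta$ and $ds_i$ be
the Jacobians of $\theta$ and $s_i$ with respect to $w$, so that
$ds_0=ds_{m+1}=0$. Define the $n\times(k+m)$ matrices
\begin{equation}\label{Zdef}
\begin{array}{ll}
Z_i^-=\nabla y_i-F_{i-1}(\eta_i)\,ds_i,&\quad 1\le i\le m+1,\\[.03in]
Z_i^+=\nabla y_i-F_i(\eta_i)\,ds_i,&\quad 0\le i\le m.
\end{array}
\end{equation}
Let $\xi_i(t,w)$ solve $\dot\xi=F_i(\xi,t)$ with $\xi(s_i)=y_i(w)$. Its
Jacobian with respect to $w$, at fixed $t$, satisfies the linearized
equation. This Jacobian equals $Z_i^+$ at $t=s_i$ and $Z_{i+1}^-$ at
$t=s_{i+1}$. Let $M_i$ be the invertible transition matrix between these
two times, and put $\Delta_i=F_{i-1}(\eta_i)-F_i(\eta_i)$. Then
\begin{equation}\label{rec}
\begin{array}{c}
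(Z_0^+)_I=0,\qquad (Z_0^+)_J=d\theta,\qquad
(Z_{m+1}^-)_E=\nabla G,\\[.05in]
Z_{i+1}^-=M_iZ_i^+,\qquad Z_i^+=Z_i^-+\Delta_i\,ds_i .
\end{array}
\end{equation}
Any solution $p$ of the differential equation in (\ref{costate}) has
$p(s_i)=p(s_{i+1})M_i$. Therefore (\ref{rec}) gives
\begin{equation}\label{tele}
p(T)\nabla y_{m+1}=p_J(0)\,d\theta+\sum_{i=1}^m p(s_i)\Delta_i\,ds_i .
\end{equation}

Consider now a family of solutions. We look for a switch point that can
be moved within the family while the preceding arc is held fixed, and
also while the following arc is held fixed. The initial condition leaves
$k$ degrees of freedom and the terminal condition leaves $n-k$. In an
$m$-dimensional family, this allows at most $n$ switch points to fail the
test. The following lemma makes this precise over an arbitrary field.

\begin{lemma}\label{count}
Suppose that matrices over a field $\K$ satisfy $(\ref{rec})$, with every
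$M_i$ invertible, and let $\T\subset\K^{k+m}$ be a subspace of the kernel
of $\nabla G$. Call $i\in\{1,\dots,m\}$ {\rm free} if there are
$v^-,v^+\in\T$ such that
\[
Z_i^-v^-=0,\qquad Z_i^+v^+=0,\qquad ds_i\,v^-=ds_i\,v^+=1 .
\]
\begin{itemize}
\item[{\rm(a)}] At least $2\dim\T-m-n$ indices are free.
\item[{\rm(b)}] If $\nabla G$ has rank less than $k$, then each $Z_i^+$
has rank less than $n$.
\end{itemize}
\end{lemma}
\begin{proof}
Regard rows as linear forms on $\T$. Let $V_i\subset\T^*$ be the span of
the rows of $Z_i^+$, which is also the span of the rows of $Z_{i+1}^-$.
By (\ref{rec}),
\begin{equation}\label{V}
V_{i-1}+\K\,ds_i=V_i+\K\,ds_i,\qquad
\dim V_0\le k,\qquad \dim V_m\le n-k,
\end{equation}
and $V_0,ds_1,\dots,ds_m$ together span $\T^*$. Define
\[
S^-=\{i:ds_i\notin V_{i-1}\},\qquad S^+=\{i:ds_i\notin V_i\}.
\]
The free indices are exactly those in $S^-\cap S^+$.

Let $V$ be spanned by $V_0$ and the $ds_i$ with $i\in S^-$. If
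$V_{i-1}\subset V$, then $ds_i\in V$ whether or not $i\in S^-$, and so
$V_i\subset V$ by (\ref{V}). By induction, $V$ contains every $ds_i$.
Hence $V=\T^*$ and $\dim\T\le k+|S^-|$.

The same induction, run backward, shows that the span of $V_m$ and the
$ds_i$ with $i\in S^+$ contains every $ds_i$ and every $V_i$. Hence
$\dim\T\le n-k+|S^+|$. Adding the two bounds gives
\[
2\dim\T\le n+|S^-|+|S^+|\le n+m+|S^-\cap S^+|,
\]
which is (a).

By induction from (\ref{rec}), the columns of $Z_i^-$ belonging to
$s_i,\dots,s_m$ vanish. Thus $Z_i^+$ is obtained from $Z_i^-$ by filling
in a zero column, and
\[
{\rm rank}\,Z_i^-\le{\rm rank}\,Z_i^+={\rm rank}\,Z_{i+1}^- .
\]
Under the hypothesis of (b), the rows of $Z_{m+1}^-$ are dependent, and
(b) follows.
\end{proof}

\section{Dimension of the Abnormal Set}\label{abn}
Fix a solution $w^*$, and take $K=k+m$ in Section~\ref{cover}. Let
$\fJ\subset\A$ be the ideal generated by $G$ and the $k\times k$ minors
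of $\nabla G$. It is a proper ideal exactly when $w^*$ is abnormal.

At a free switch point, both adjacent vector fields are tangent to the
set of states reached by the family, and hence so are their brackets. If
the switch point is generating, this set has full dimension, which
Lemma~\ref{count}(b) forbids for abnormal solutions. This leads to the
main estimate.

\begin{theorem}\label{dimension}
If $w^*$ is an abnormal solution and $q=q(w^*)$, then
\begin{equation}\label{bound}
\dim\A/\fJ\le m-\left\lceil\frac{q-n}{2}\right\rceil .
\end{equation}
For each integer $q_0$, the abnormal solutions with $q(w)\ge q_0$ are
covered by countably many smooth submanifolds of $\R^{k+m}$ of dimension
at most $m-\lceil(q_0-n)/2\rceil$.
\end{theorem}
\begin{proof}
The second assertion follows from the first by applying
Proposition~\ref{covering} at each such solution and taking a countable
subcover.

Let $d=\dim\A/\fJ$, and fix $q$ disjoint generating blocks. We will apply
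Lemma~\ref{count} to a space $\T$ with $\dim\T\ge d$, and show that each
block contains an index that is not free. Part (a) then gives
$2d-m-n\le m-q$, which is (\ref{bound}).

\smallskip
{\it Case 1: Each block is a single index.}
Choose a prime $\fp\supset\fJ$ with $\dim\A/\fp=d$, and let $\K$ be the
fraction field of $\A/\fp$. A bar denotes the image in $\K$ of a power
series, or of the Taylor series of a smooth function. The relations
(\ref{rec}) hold for the barred matrices. A function that is nonzero at
$w^*$ gives a unit of $\A$, so each $\overline{M_i}$ is invertible. Since
$\fp\supset\fJ$, the rank of $\overline{\nabla G}$ is less than $k$.
Define
\[
\T=\{v\in\K^{k+m}:\ \overline{\nabla f}\,v=0\ \mbox{ for all }f\in\fp\}.
\]
This space lies in the kernel of $\overline{\nabla G}$. By (F1),
$\fp\A_\fp$ has $K-d$ generators $f_j\in\fp$. For any $f\in\fp$ we can
write $gf=\sum a_jf_j$ with $a_j\in\A$ and $g\notin\fp$. Differentiation
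gives $\bar g\,\overline{\nabla f}=\sum\bar a_j\overline{\nabla f_j}$.
Hence $\T$ is defined by $K-d$ linear equations, and $\dim\T\ge d$.

For $v\in\T$, the rule $D_v\bar f=\overline{\nabla f}\,v$ is well defined
on $\A/\fp$, and it extends by the quotient rule to a derivation of $\K$.
For $v,v'\in\T$, put $[v,v']=D_vv'-D_{v'}v$. The symmetry of second
derivatives gives
\begin{equation}\label{comm}
(D_vD_{v'}-D_{v'}D_v)\bar f=\overline{\nabla f}\,[v,v'] .
\end{equation}
Taking $f\in\fp$ shows that $[v,v']\in\T$.

Suppose that a generating index $i$ is free. Say that a smooth vector
field $X$, defined near $\eta_i(w^*)$, {\it lifts} to $v\in\T$ if
\[
\overline{\nabla\eta_i}\,v=\overline{X\circ\eta_i}.
\]
By (\ref{Zdef}), $X_{i-1}$ lifts to $v^-$ and $X_i$ lifts to $v^+$. If
$X$ lifts to $v$ and $X'$ lifts to $v'$, then (\ref{comm}) and the chain
rule yield
\[
\overline{\nabla\eta_i}\,[v,v']
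=D_v\overline{X'\circ\eta_i}-D_{v'}\overline{X\circ\eta_i}
=\overline{(\nabla X'\,X-\nabla X\,X')\circ\eta_i}.
\]
Thus $[X,X']$ lifts, and so does every iterated bracket of $X_{i-1}$ and
$X_i$. Some $n+1$ of these fields have a determinant that is nonzero at
$\eta_i(w^*)$, and hence has nonzero image in $\K$. It follows that
$\overline{\nabla\eta_i}$ has rank $n+1$. By (\ref{Zdef}),
$\overline{Z_i^+}$ has rank $n$, contrary to Lemma~\ref{count}(b).

\smallskip
{\it Case 2: The dynamics are analytic, and the blocks are arbitrary.}
Extend all the $X_l$ holomorphically to a complex neighborhood $\Omega'$
of the graph of $x(\cdot\,;w^*)$. Choose convex complex neighborhoods
$Q_l$ of the intervals $[s_l^*,s_{l+1}^*]$ and a complex neighborhood $U$
of $w^*$ such that each map
\[
\Xi_l(t,w)=(\xi_l(t,w),t)
\]
is holomorphic from $Q_l\times U$ to $\Omega'$. Shrink $U$ so that, for
$w\in U$, we have $s_l,s_{l+1}\in Q_l$ and the chosen blocks remain
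generating over $\mathbb{C}$.

Complexification and completion preserve Krull dimension. Therefore $d$
is the dimension at $w^*$ of the complex analytic set defined by $G$ and
the $k\times k$ minors of $\nabla G$. This set contains a connected
complex manifold $W\subset U$ of dimension $d$. After passing to a
connected open subset of $W$, we may assume that the restriction of each
$Z_l^+$ to the tangent spaces of $W$ has constant rank $\rho_l$. Fix
$w'\in W$, and apply Lemma~\ref{count} to the matrices at $w'$, with
$\K=\mathbb{C}$ and $\T$ the tangent space of $W$ at $w'$. Part (b) gives
$\rho_l<n$ for every $l$.

Restrict $\Xi_l$ to $Q_l\times W$. Since $\nabla_w\xi_l$ is an invertible
matrix times $Z_l^+$, this restriction has constant rank $\rho_l+1$. By
the rank theorem, it maps a small neighborhood of each point onto a
submanifold of dimension $\rho_l+1$, which we call a local image. Let
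$\mathcal{L}_l$ be the Lie algebra of holomorphic vector fields on
$\Omega'$ that are tangent to every local image. It contains $X_l$,
because $\partial_t\Xi_l=X_l\circ\Xi_l$.

Tangency of $X$ means that the minors of order $\rho_l+2$ vanish in the
Jacobian of $\Xi_l$ augmented by the column $X\circ\Xi_l$. Since
$Q_l\times W$ is connected, the identity theorem shows that a field
tangent to one local image belongs to $\mathcal{L}_l$.

Suppose that $l$ is free. By (\ref{Zdef}), the rows of $\nabla\eta_l$
span the space $V_{l-1}+\mathbb{C}\,ds_l=V_l+\mathbb{C}\,ds_l$ of
(\ref{V}). Hence $\eta_l|_W$ has rank $\rho_{l-1}+1=\rho_l+1$ at $w'$.
Moreover,
\[
\eta_l(w)=\Xi_{l-1}(s_l,w)=\Xi_l(s_l,w).
\]
Thus $\eta_l|_W$ is a submersion at $w'$ into a local image of
$\Xi_{l-1}$, and also into a local image of $\Xi_l$. These two manifolds
therefore coincide near $\eta_l(w')$, and
$\mathcal{L}_{l-1}=\mathcal{L}_l$.

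If every index of a chosen block $\{i,\dots,j\}$ were free, then
$\mathcal{L}_i$ would contain $X_{i-1},\dots,X_j$ and their brackets.
These span $\mathbb{C}^{n+1}$ at $\eta_i(w')$, which contradicts
$\rho_i<n$.
\end{proof}

When all the switch points are generating, the bound (\ref{bound}) equals
$\lfloor(m+n)/2\rfloor$. It is at most $m-1$ when $m\ge n+1$, and at most
$m-2$ when $m\ge n+3$. This is the origin of the two counts.

\section{Invertibility for Almost All Switch Points}\label{ae}
Theorem~\ref{dimension} controls the abnormal solutions, and Sard's
theorem controls the remaining degenerate ones.

\begin{theorem}\label{generic}
Fix smooth dynamics and boundary values in $(\ref{SP})$. For every $s$
outside a null set, each solution $w=(\theta,s)$ with $q(w)\ge n+1$ is
nondegenerate. In particular, $(\ref{jump})$ holds at each such solution.
\end{theorem}
\begin{proof}
By Theorem~\ref{dimension}, the abnormal solutions with $q(w)\ge n+1$ lie
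on countably many manifolds of dimension at most $m-1$. Their switch
points therefore form a null set in $\R^m$.

The solutions that are not abnormal form an $m$-dimensional manifold
whose tangent space is the kernel of $\nabla G$. A point of this manifold
is critical for the projection $(\theta,s)\mapsto s$ exactly when
$\nabla_\theta G$ is singular. By Sard's theorem, the critical values
form a null set. The last assertion is \cite[Thm.~5.1]{Hager}.
\end{proof}

\section{Necessity of Invertibility and the Objective Derivative}
\label{nec}
For a general equation $G(\theta,s)=0$, a smooth branch of solutions can
pass through a degenerate one. An example is $\theta(\theta-s)=0$, where
the equation factors. With $n+3$ generating switch points, the solution
set cannot split in this way, even formally.

\begin{lemma}\label{domain}
If $w^*$ is a solution with $q(w^*)\ge n+3$, then $\A/(G)$ is an
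integrally closed domain of dimension $m$.
\end{lemma}
\begin{proof}
Let $\fp\supset(G)$ be a prime of height at most $k+1$, so that
$\dim\A/\fp\ge m-1$ by (F1). By Theorem~\ref{dimension}, either $\fJ=\A$
or $\dim\A/\fJ\le m-2$. Hence $\fp\not\supset\fJ$, and the gradients of
$G_1,\dots,G_k$ are independent modulo $\fp$.

Taking the gradient modulo $\fp$ defines a linear map on
$\fp\A_\fp/\fp^2\A_\fp$. It follows that $G_1,\dots,G_k$ are independent
in this vector space. Therefore ${\rm ht}\,\fp\ge k$ by (F1), and
$\A_\fp/(G)$ is regular by (F3).

This applies to the minimal primes over $(G)$, which have height at most
$k$ by (F2). Thus $(G)$ has height $k$, and $\A/(G)$ is Cohen--Macaulay
of dimension $m$. A prime of $\A/(G)$ of height at most one comes from a
prime of $\A$ of height at most $k+1$, so the localization there is
regular. Now apply (F4).
\end{proof}

A {\it branch} through a solution $w^*=(\theta^*,s^*)$ is a function
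$\theta(s)$, defined for all $s$ near $s^*$ and continuous at $s^*$, such
that $\theta(s^*)=\theta^*$ and $G(\theta(s),s)=0$. Lemma~\ref{domain}
yields a multiplier rule for branches that remains valid when $\nabla G$
is rank deficient.

\begin{lemma}\label{mult}
Let $\theta(s)$ be a branch through a solution $w^*$ with
$q(w^*)\ge n+3$. If $h$ is a smooth real-valued function near $w^*$ and
$h(\theta(s),s)=0$ for $s$ near $s^*$, then
$\nabla h(w^*)=\lambda\nabla G(w^*)$ for some row vector
$\lambda\in\R^k$.
\end{lemma}
\begin{proof}
Suppose that the Taylor series of $h$ is not in $(G)$. Since $\A/(G)$ is
a domain of dimension $m$, we have $\dim\A/(G,h)\le m-1$. By
Proposition~\ref{covering}, the common zeros of $G$ and $h$ in some
neighborhood of $w^*$ project to a null set of switch points. This is
impossible, since the branch supplies such a zero for every $s$ near
$s^*$. Hence $h=\sum a_jG_j$ in $\A$. Compare linear terms, and take
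$\lambda_j$ to be the constant term of $a_j$.
\end{proof}

\begin{theorem}\label{necessity}
For smooth dynamics, a solution $w^*$ with $q(w^*)\ge n+3$ is
nondegenerate if and only if a smooth branch passes through it.
\end{theorem}
\begin{proof}
If $w^*$ is nondegenerate, the implicit function theorem gives a smooth
branch. Conversely, given a smooth branch, apply Lemma~\ref{mult} to each
component of $h(\theta,s)=\theta-\theta(s)$. This produces a $k\times k$
matrix $L$ such that $L\nabla_\theta G(w^*)$ is the identity.
\end{proof}

For the derivative formula, it is enough that the objective be smooth
along the branch.

\begin{theorem}\label{formula}
Suppose that the dynamics and $C$ are smooth, and let $\theta(s)$ be a
branch through a solution $w^*$ with $q(w^*)\ge n+3$. If
$c(s)=C(x(T;\theta(s),s))$ is smooth near $s^*$, then $(\ref{costate})$
has a solution $p$ along $x(\cdot\,;w^*)$ such that $(\ref{jump})$ holds
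at $s^*$ for $1\le i\le m$.
\end{theorem}
\begin{proof}
Let $\lambda$ be given by Lemma~\ref{mult} for
$h(w)=C(y_{m+1}(w))-c(s)$. Solve the differential equation in
(\ref{costate}) backward from
\[
p_{E^c}(T)=\nabla_{E^c}C(x(T)),\qquad p_E(T)=\nabla_EC(x(T))-\lambda .
\]
The identity $\nabla h=\lambda\nabla G$ at $w^*$ becomes
\[
p(T)\nabla y_{m+1}=\sum_{i=1}^m\frac{\partial c}{\partial s_i}(s^*)\,ds_i .
\]
Comparison with (\ref{tele}) gives $p_J(0)=0$ and
$\partial c/\partial s_i=p(s_i)\Delta_i$.
\end{proof}

\section{Sharpness of the Counts}\label{example}
A single family of problems shows that the preceding bounds are best
possible. Fix $0<k<n\le m$, and set
\[
T=2\pi(m+1),\qquad J=\{1,\dots,k\},\qquad E=\{n-k+1,\dots,n\},
\]
with $b_I=0$ and $b_E=0$. On the interval $(s_i,s_{i+1})$, call the
coordinate $j$ {\it active} if $j\equiv i-k\pmod 2$. The inactive
coordinates are constant, and the active ones obey
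\begin{equation}\label{chain}
\dot x_1=\cos t,\qquad \dot x_2=x_1^3,\qquad
\dot x_j=x_{j-1}\quad(3\le j\le n).
\end{equation}
The dynamics thus alternate between two complete analytic vector fields.

\begin{theorem}\label{sharp}
For this problem, the two vector fields and their brackets span
$\R^{n+1}$ everywhere, so $q(w)=m$. For each $s$ there is exactly one
solution $\theta(s)$, and the following statements hold.
\begin{itemize}
\item[{\rm(a)}] The abnormal solutions contain a manifold of dimension
$m-\lceil(m-n)/2\rceil$.
\item[{\rm(b)}] If $m=n$, the solution is degenerate for every $s$.
\item[{\rm(c)}] If $m=n+2$, then $\theta(s)$ is analytic, although
degenerate solutions exist. For the cost $C(x)=x_1$, problem
$(\ref{costate})$ has no solution at any of them.
\item[{\rm(d)}] For every $m\ge n$, the function $\theta(s)$ is locally
Lipschitz continuous.
\end{itemize}
\end{theorem}
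\begin{proof}
{\it The bracket condition.}
The orbit of a point consists of all points reached from it by following
the two flows, forward or backward. By Nagano's theorem \cite{Nagano}, an
orbit of analytic vector fields is an immersed manifold whose tangent
spaces are spanned by the fields and their iterated brackets. It suffices
to show that $\R^{n+1}$ is a single orbit.

Let $O$ be the orbit of the origin, and put
$P_j=\{(x,t):x_l=0\mbox{ for }l>j\}$. The line $P_0$ is a trajectory of
the field whose even coordinates are active, so $P_0\subset O$. The field
for which $j$ is active is tangent to $P_j$, and it is transverse to
$P_{j-1}$ within $P_j$ on a dense subset of $P_{j-1}$. By induction, $O$
contains a nonempty open subset of each $P_j$. Hence $O$ has interior
points and, being an orbit, is open.

Now use induction on $n$, starting from the trivial case $n=0$. If the
system for $(x_1,\dots,x_{n-1},t)$ has a single orbit, then every orbit
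of the full system meets the $x_n$-axis. The fields do not depend on
$x_n$, so every orbit is a translate of $O$ and is open. By
connectedness, there is only one orbit.

\smallskip
{\it Reduction to a scalar equation.}
If $i\equiv k\pmod2$, then on $(s_i,s_{i+1})$ the coordinate $x_1$ has
the constant value
\[
a_i=\theta_1+\sigma_i(s),\qquad
\sigma_i(s)=\sum_{0\le l<i,\ l\not\equiv k}(\sin s_{l+1}-\sin s_l).
\]
For the moment, replace $a_i^3$ by an independent parameter $\beta_i$.
Across $(s_i,s_{i+1})$, the vector $(1,x_2,\dots,x_n)$ is multiplied by a
unit lower bidiagonal matrix $B_i$. Its $(j,j-1)$ entry is zero if $j$ is
inactive, $(s_{i+1}-s_i)\beta_i$ if $j=2$ is active, and $s_{i+1}-s_i$ if
$j\ge3$ is active. Let $B=B_m\cdots B_0$. Since $1\notin E$,
\[
G=B_{EJ}\,(1,\theta_2,\dots,\theta_k)^{\sf T}.
\]
The first column of $B_{EJ}$ is linear in $\beta$, and the other columns
do not involve $\beta$. Thus $\det B_{EJ}=\sum_i\kappa_i(s)\beta_i$ with
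polynomial coefficients $\kappa_i$.

We evaluate minors by the Cauchy--Binet formula, in the form of
nonintersecting paths \cite{Lindstrom}. Place tokens at the positions in
$J$. At step $i=0,\dots,m$, each token either stays or advances by one to
an active position, and no two tokens may share a position. Then
$\det B_{EJ}$ is the sum, over all motions ending at $E$, of the products
of the matrix entries used. Hence $\kappa_i>0$ if there is such a motion
in which token 1 first advances at step $i$, and $\kappa_i=0$ otherwise.

Every token must advance $n-k$ times. Token $k$ cannot start before step
1, and token $j$ must start strictly after token $j+1$. So token 1 can
start at step $i$ only if
\[
i\equiv k\pmod2,\qquad i\ge k,\qquad i+n-k-1\le m .
\]
These conditions also suffice: let token $j$ start at step $i-j+1$ and
advance on $n-k$ consecutive steps. Therefore $\kappa_i>0$ exactly for
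\[
i\in\Lambda=\{k,k+2,\dots,k+2r\},\qquad r=\lceil(m-n)/2\rceil .
\]
The same motion with token 1 removed shows that the minor of $B_{EJ}$
obtained by deleting its first row and column is positive.

The last $k-1$ equations in $G=0$ therefore determine
$\theta_2,\dots,\theta_k$ as analytic functions of $(\theta_1,s)$. Let
$\lambda(s)$ be the row of cofactors of the first column of $B_{EJ}$. Its
first entry is positive, so the remaining equation can be replaced by
\begin{equation}\label{scalar}
\lambda(s)G(w)=\sum_{i\in\Lambda}\kappa_i(s)\,(\theta_1+\sigma_i(s))^3=0 .
\end{equation}
The sum is a strictly increasing cubic in $\theta_1$, so there is exactly
one solution. Differentiating the first column of $B_{EJ}$ with respect
to $\theta_1$ gives
\[
\det\nabla_\theta G=3\sum_{i\in\Lambda}\kappa_i(s)\,a_i^2 .
\]
Hence the solution is degenerate exactly when $a_i=0$ for all
$i\in\Lambda$. In that case, differentiation of the identity in
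(\ref{scalar}) gives $\lambda\nabla G=0$, so the solution is abnormal.

\smallskip
{\it The four statements.}
By (\ref{scalar}), degeneracy occurs exactly when the $\sigma_i(s)$,
$i\in\Lambda$, are all equal, that is, when
\[
\sin s_{k+2l}=\sin s_{k+2l-1},\qquad 1\le l\le r .
\]
Here $k+2r\le m$. These $r$ equations hold at $s_i=2\pi i$, and their
gradients are independent there. This proves (a). When $m=n$, we have
$r=0$, which gives (b).

When $m=n+2$, we have $r=1$, and (\ref{scalar}) is equivalent to
\[
\kappa_k^{1/3}(\theta_1+\sigma_k)
+\kappa_{k+2}^{1/3}(\theta_1+\sigma_{k+2})=0 .
\]
Thus $\theta(s)$ is analytic. At a degenerate solution, $\nabla_\theta G$
has a null vector $z$ with $z_1\ne0$, because its last $k-1$ columns are
independent. Suppose that $p$ solves (\ref{costate}) with $C(x)=x_1$, and
apply (\ref{tele}) to the vector $(z,0)$. The right side is zero. The
left side is $z_1$, since $1\notin E$ and $x_1(T)-\theta_1$ depends only
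on $s$. This contradiction proves (c).

For (d), regard the root $\theta_1$ of (\ref{scalar}) as a function of
$\kappa$ and $\sigma$. It is nonincreasing in each $\sigma_i$, and it
decreases by $\delta$ when $\delta$ is added to every $\sigma_i$. So it
is Lipschitz in $\sigma$ with constant one in the maximum norm. If the
$\sigma_i$ are all equal, the root does not depend on $\kappa$. Otherwise
\[
\left|\frac{\partial\theta_1}{\partial\kappa_i}\right|
=\frac{|a_i|^3}{3\sum_{l\in\Lambda}\kappa_la_l^2}
\le\frac{|a_i|}{3\kappa_i}
\le\frac{\max_l\sigma_l-\min_l\sigma_l}{3\kappa_i},
\]
which is locally bounded. This proves (d).
\end{proof}

Part (a) shows that Theorem~\ref{dimension} is sharp for every $m\ge n$.
Parts (b) and (c) show that the counts in Theorems~\ref{generic},
\ref{necessity}, and \ref{formula} cannot be reduced. By (a) and (d), the
Lipschitz stability established in \cite[Lem.~4.1]{Hager} does not imply
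invertibility, however many switch points there are.

\section{Algorithms}\label{alg}
For an affine system $\dot x=f_0(x)+\sum_lu_lf_l(x)$, the bracket
condition can be checked on the $f_l$. Recall that the strong
accessibility rank condition \cite{SJ} holds at $x$ when the fields
$(f_0,1)$ and $(f_l,0)$, together with their brackets, span $\R^{n+1}$
there.

Suppose first that there is one control, given on arc $i$ by a smooth
feedback $\phi_i(x,t)$, which may be bang or singular. If the control
jumps at $s_i$, then near $(x(s_i),s_i)$ the pairs $X_{i-1},X_i$ and
$(f_0,1),(f_1,0)$ are smooth linear combinations of each other. So $s_i$
is generating exactly when the rank condition holds at $x(s_i)$. Suppose
instead that the system is analytic, with several bang-bang controls that
switch one at a time between constant bounds. If the rank condition holds
along the trajectory, then for the same reason a block is generating as
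soon as every control switches in it. In either case, a state that only
accumulates a running cost from a given initial value does not enter $G$,
and it can be deleted before $n$ is counted.

As an illustration, consider
\[
\ddot y+g(y)-uy=0,\qquad y(0)=y(T)=0,
\]
where $g$ is any smooth function with $g(0)=0$, and $u$ is a step
function with prescribed values and $m$ jumps. Logistic $g$ gives the
state equation of the harvesting model \cite{Neubert} that motivated
\cite{Hager}. With $v=\dot y$, we have $f_0=(v,-g(y))$ and
\[
f_1=(0,y),\qquad [f_0,f_1]=(-y,v),\qquad
[f_0,[f_0,f_1]]=(-2v,\,-g(y)-yg'(y)).
\]
These fields span $\R^2$ except at the origin, which a nonzero solution
never visits. With three or more jumps, all nonzero solutions are
therefore nondegenerate for almost all positions of the jumps. With five
or more, no smooth branch passes through a degenerate nonzero solution.

In a line search, the boundary-value problem is solved along a line
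$s^0+\tau e$, and turning points may be encountered. Arclength
continuation can pass a turning point, provided that the Jacobian with
respect to $(\theta,\tau)$ has full rank. Theorem~\ref{dimension}
supplies the step needed for a probability-one argument in the style of
Chow, Mallet-Paret, and Yorke \cite{CMY}.

\begin{corollary}\label{line}
Let $s^0$ be a vector of switch points outside the null set of
Theorem~$\ref{generic}$. For almost every $e\in\R^m$, the Jacobian of
$(\theta,\tau)\mapsto G(\theta,s^0+\tau e)$ has rank $k$ at every zero
with $q\ge n+3$. These zeros therefore form a smooth one-dimensional
manifold, without branch points.
\end{corollary}
\begin{proof}
At $\tau=0$, the rank is $k$ by the choice of $s^0$. The abnormal
solutions $(\theta,s)$ with $q\ge n+3$ lie on countably many manifolds of
dimension at most $m-2$. Hence the directions $(s-s^0)/\tau$, $\tau\ne0$,
that lead to them form a null set. On the open set where $\tau\ne0$ and
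$\nabla G$ has rank $k$, the map
$(\theta,\tau,e)\mapsto G(\theta,s^0+\tau e)$ is a submersion. Apply
Sard's theorem to the projection of its zero set onto $e$. For a regular
value $e$, the Jacobian with respect to $(\theta,\tau)$ has rank $k$ at
these zeros.
\end{proof}

\section{Conclusions}
For smooth dynamics in $\R^n$ that satisfy a bracket condition at the
switch points, the invertibility hypothesis of \cite{Hager} holds for
almost all switch points once there are $n+1$ of them. Once there are
$n+3$, it is equivalent to smooth dependence of the solution on the
switch points. It can then be omitted from the derivative formula
whenever the objective is smooth along a branch. Both counts are exact
for $0<|E|<n$. The proofs use $C^\infty$ data, which is more than
\cite{Hager} requires. The results do not assert that solutions exist, or
that optimal switch points lie outside the exceptional null set.

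\end{document}
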